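\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\P}{\operatorname{\mathbb P}}
\newcommand{\II}{\mathbb I}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]

\title{Berry--Esseen bounds and bias correction\\ for local network statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regression on local network structure rests on averages, across vertices, of nonlinear functions of rooted subgraph densities. We prove a Berry--Esseen bound for such averages in inhomogeneous random graphs. It holds for arbitrary rooted graphs, down to the density at which rooted copies appear at a typical vertex. In the $\sqrt n$ regime the error has the optimal order $n^{-1/2}$, with no loss due to sparsity. We also identify the asymptotic variance. This corrects the central limit theorem of Maugis and extends it to a sparser regime with larger fluctuations. Finally, we give confidence intervals for the population parameter, through a bias correction whose density requirement is, for trees, optimal up to a logarithm.
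\end{abstract}

\section{Introduction}
We determine the fluctuations of statistics built from the neighborhoods of all vertices of a sparse network, and the speed at which they become Normal. Each vertex $i$ carries a covariate $y_i$ and a vector $s_i$ of rooted densities, such as the normalized numbers of edges and triangles attached to $i$. The statistics are
\[
T_n=\frac1n\sum_{i\in[n]}f(s_i,y_i).
\]
Log-likelihoods, scores and moment equations all have this form.

Maugis~\cite{M} gives two limit theorems in this setting. (We refer throughout to the arXiv version of that paper.) The first says that $s_i$ is asymptotically Normal once rooted copies are abundant at $i$. The second states that, for Lipschitz $f$ and under a stronger density assumption, $\sqrt n(T_n-\E T_n)$ has the Normal limit it would have if the summands were independent. A rate is worked out for linear $f$, and it is never better than the inverse square root of the average degree. Other results for nonlinear $f$ cover dense graphs~\cite{DDS}, the quadratic maps of least squares~\cite{LCL}, and indicator functions of the degree~\cite{LL}. These are limit theorems without rates.

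Our main result strengthens the second theorem of~\cite{M} in three ways. First, for smooth $f$, the error of the Normal approximation is $O(n^{-1/2})$ in the whole density range of that theorem, however slowly the average degree grows. Second, the stronger density assumption is removed. The central limit theorem holds under the assumption of the first theorem, and the error bound holds even at its boundary, which for trees means bounded average degree. Third, we obtain the correct variance. The variance stated in~\cite{M} can be wrong by any factor, and for $f$ that is only Lipschitz the limit need not be Normal. The same argument gives a rate in the first theorem of~\cite{M}.

Our second contribution concerns centering. In sparse graphs $\E T_n$ can be many standard deviations away from the population parameter. We remove this bias, to any order that the smoothness of $f$ allows, without changing the asymptotic variance. For trees and $f$ with $\beta$ derivatives, estimation at rate $\sqrt n$ is then possible at average degree $n^{1/\beta}$. We show that no estimator can lower this exponent.

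\paragraph{Outline} Section~\ref{s:def} sets up the model. Section~\ref{s:th} states the limit theorems and compares them with earlier work. Section~\ref{s:me} treats inference, and Section~\ref{s:di} lists what remains open. The proofs are in Appendices~\ref{a:A}--\ref{a:C}.

\section{Elicitation: rooted densities and their scales}\label{s:def}
We use the model of~\cite{M}, with the kernel scaled to have integral one.

\begin{Definition}[Model]
Let $\kappa:[0,1]^2\to[0,M]$ be symmetric and measurable with $\int\kappa=1$, and let $0<\rho=\rho_n\le1/M$. Let $z_i=(x_i,y_i)$ be i.i.d.\ from a fixed law on $[0,1]\times\mathcal Y$, with $x_i$ uniform. Independently, let $(U_{ij})_{i<j}$ be i.i.d.\ uniform on $[0,1]$. The graph $G$ on $[n]$ contains $ij$ when $U_{ij}\le\rho\kappa(x_i,x_j)$.
\end{Definition}

\begin{Definition}[Rooted densities]
Let $F$ be a graph with $|F|$ vertices, $e(F)$ edges and a root $v$. A \emph{placement} of $F$ is an injection $\phi:V(F)\to[n]$. Its vertices and edges are those of its image, and $I_\phi$ indicates that all its edges lie in $G$. With $\hat\rho=e(G)/\binom n2$ and $\kappa_F=\prod_{pq\in F}\kappa(x_p,x_q)$, set
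\[
s_i(F,G)=\frac{\sum_{\phi(v)=i}I_\phi}{(n-1)_{|F|-1}\,\hat\rho^{\,e(F)}},
\qquad s_x(F,\kappa)=\E[\kappa_F\mid x_v=x].
\]
Here $(n)_j$ is the falling factorial and $0/0=0$.
\end{Definition}

Fix rooted graphs $F_1,\dots,F_k$ whose roots are not isolated, and write $s_i=(s_i(F_t,G))_{t\in[k]}$ and $s_x=(s_x(F_t,\kappa))_{t\in[k]}$. We write $F_0$ for the rooted edge and $F_\circ$ for the single vertex.

\begin{Definition}[Local and global scales]
With $H$ ranging over the subgraphs of $F_1,\dots,F_k$, set
\begin{align*}
\Phi&=\min_{v\in H,\,|H|>1}n^{|H|-1}\rho^{e(H)},&
m&=\max_{v\in H,\,|H|>1}\frac{e(H)}{|H|-1},\\
\Psi&=\min_{|H|\ge1}n^{|H|}\rho^{e(H)},&
\gamma&=\max_{|H|>1}\frac{e(H)}{|H|-1}.
\end{align*}
\end{Definition}

We have $\Phi\le n\rho$ and, by adding an isolated root to a subgraph that lacks it, $\Phi\le\Psi\le n$. The scale $\Phi$ diverges, or stays away from zero, exactly when $n\rho^m$ does. Theorem~1 of~\cite{M} assumes $n\rho^m\to\infty$. Theorem~2 there assumes the analogous condition for subgraphs avoiding the root, and its proof uses both conditions. Together they read $n\rho^\gamma\to\infty$, and then $\Psi=n$ for large $n$.

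\begin{Definition}[Regularity]
Let $|\cdot|$ be the $\ell^1$ norm. A measurable $f:[0,\infty)^k\times\mathcal Y\to\mathbb R$ is in $\mathcal L_q$ if, for some integer $d$ and some envelope $A$ with $\E A(y_1)^q<\infty$,
\[
|f(0,y)|\le A(y),\qquad |f(s,y)-f(s',y)|\le A(y)(1+|s|+|s'|)^d|s-s'|.
\]
We use the following two conditions, of which the second implies the first.
\begin{itemize}
\item[\textup{(D)}] $f\in\mathcal L_2$ and, for almost every $(x,y)$, $f(\cdot,y)$ is strictly differentiable at $s_x$. That is, $f(s,y)-f(s',y)=\nabla f(s_x,y)\cdot(s-s')+o(|s-s'|)$ as $s,s'\to s_x$.
\item[\textup{(S)}] $f(\cdot,y)$ is $C^1$, and $f,\partial_1f,\dots,\partial_kf\in\mathcal L_4$.
\end{itemize}
\end{Definition}

Condition (D) allows kinks, provided $s_x$ avoids them almost surely. Unlike the Lipschitz assumption of~\cite{M}, both conditions allow polynomial growth and slopes that are unbounded in $y$.

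\section{Theory: Normal approximation of rooted densities}\label{s:th}
Let $N$ be standard Normal and $d_K(X)=\sup_t|\P(X\le t)-\P(N\le t)|$. Constants $C,c>0$ do not depend on $n$, which is taken large.

\subsection{Rate at a single vertex}
\begin{Theorem}[Berry--Esseen bound at a vertex]\label{t:1}
Suppose $\liminf n\rho^m>0$, and condition on $x_1=x$. For fixed $\eta\in\mathbb R^k$,
\[
d_K\left(\frac{\eta\cdot(s_1-s_x)}{\sqrt{\var(\eta\cdot s_1)}}\right)\le\frac{C}{\Phi^{3/2}\var(\eta\cdot s_1)}.
\]
If $k=1$, $\rho\to0$ and $s_x>0$, then $\var s_1=\Theta(1/\Phi)$, so the bound is $O(\Phi^{-1/2})$.
\end{Theorem}

This quantifies \cite[Theorem~1]{M}. For trees the rate is $(n\rho)^{-1/2}$, the same as for a binomial degree.

\subsection{Central limit theorem and rate for averages}
A vertex affects $T_n$ through its own summand, through the copies rooted elsewhere that contain it, and through $\hat\rho$. In sparse graphs, a rare subgraph can also affect many summands at once. The variance has a term for each of these effects.

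For a connected graph $H$, set
\[
\psi_H(x_H)=\sum_{t\in[k]}\ \sum_{\iota:H\hookrightarrow F_t-v}
\E\big[\partial_tf(s_{x_v},y_v)\,\kappa_{F_t\setminus\iota(H)}\ \big|\ x_{\iota(H)}=x_H\big].
\]
Here $\iota$ ranges over injective homomorphisms, and $F_t\setminus\iota(H)$ is $F_t$ without the edges of $\iota(H)$. Write $\psi_\bullet$ when $H$ is one vertex. With $z=(x,y)$, define
\begin{align*}
\lambda(z)&=\sum_{t\in[k]}e(F_t)\,s_x(F_t,\kappa)\,\partial_tf(s_x,y),\qquad\bar\lambda=\E\lambda(z_1),\\
\psi(z)&=f(s_x,y)+\psi_\bullet(x)-2\bar\lambda\,s_x(F_0,\kappa),\\
V_n&=\frac{\var\psi(z_1)}n+\sum_H\frac{\sigma_H^2}{n^{|H|}\rho^{e(H)}},
\qquad\sigma_H^2=\frac{\E[\kappa_H\psi_H^2]}{\aut(H)}.
\end{align*}
The last sum is over isomorphism classes of connected graphs with at least one edge. Only finitely many of its terms are nonzero.

\begin{Theorem}[Normal approximation for averages]\label{t:2}\leavevmode
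\begin{itemize}
\item[\textup{(a)}] Suppose $\liminf n\rho^m>0$. If $f\in\mathcal L_2$, then $\var T_n=O(1/\Psi)$. Under \textup{(S)},
\begin{equation}\label{e:BE}
d_K\left(\frac{T_n-\E T_n}{\sqrt{\var T_n}}\right)\le\frac{C}{\Psi^{3/2}\var T_n}.
\end{equation}
\item[\textup{(b)}] Suppose $n\rho^m\to\infty$ and \textup{(D)}. Then $\var T_n=V_n+o(1/\Psi)$. If also $\liminf\Psi V_n>0$, then
\[
(T_n-\E T_n)/\sqrt{V_n}\xrightarrow{\ \mathcal L\ }\mathrm{Normal}(0,1),
\]
and under \textup{(S)} the distance in \eqref{e:BE} is $O(\Psi^{-1/2})$.
\item[\textup{(c)}] Suppose $n\rho^\gamma\to\infty$ and \textup{(D)}. Then
\[
\sqrt n\,(T_n-\E T_n)\xrightarrow{\ \mathcal L\ }\mathrm{Normal}\big(0,\var\psi(z_1)\big).
\]
Under \textup{(S)} and $\var\psi(z_1)>0$, the distance in \eqref{e:BE} is $O(n^{-1/2})$.
\end{itemize}
\end{Theorem}

Since $\psi$ is linear in $f$, the limit in (c) extends to vector-valued $f$ by the Cram\'er--Wold device. The rate in (c) is optimal, as $f(s,y)=y$ with a Bernoulli covariate shows. The bound of \cite[Appendix~G]{M} is of order at least $(n\rho)^{-1/2}$.

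Part (b) contains a regime outside \cite[Theorem~2]{M}. Let $F_1$ be a triangle joined to the root by one edge, so that $m=4/3$ and $\gamma=3/2$. Suppose $\partial_1f>0$ and $\E\kappa_{F_1}>0$. For $n^{-3/4}\ll\rho\ll n^{-2/3}$ the triangle term dominates $V_n$, and $T_n$ is asymptotically Normal on the scale $(n\rho)^{-3/2}\gg n^{-1/2}$.

Part (a) goes further. For trees it applies when $n\rho\to c>0$, and then $\Psi=\Theta(n)$. The covariates are conditionally independent, so
\[
n\var T_n\ge\E\var\big(f(s_1,y_1)\mid G,x_1,\dots,x_n\big).
\]
The rate is therefore $n^{-1/2}$ whenever the right side stays away from zero. Below the range of (a), when $n\rho^m\to0$, some coordinate of $s_i$ is zero with high probability~\cite{M} and no longer estimates $s_x$.

The closest results are the following. Delmas, Dhersin and Sciauveau~\cite{DDS} prove a central limit theorem for $C^2$ maps of rooted densities in dense graphs, allowing several roots. Li, Chakraborty and Lunde~\cite{LCL} treat least squares in sparse graphs, which corresponds to $f$ of degree two in $s$. For motifs on at most $R$ vertices, other than forests and cycles, they assume $\rho\gg n^{-2/(2R-1)}$. Since $\gamma\le R/2$, part (c) needs only $\rho\gg n^{-2/R}$. For global subgraph counts, asymptotic normality is proved in~\cite{BCL,CCCB}. Kolmogorov bounds for these counts are given in~\cite{PS} for constant kernels and in~\cite{Z} for dense graphs.

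\begin{Remark}[The variance in \cite{M} is incorrect]\label{r:var}
Theorem~2 of~\cite{M} has $\var f(s_x,y)$ in place of $\var\psi$. For the rooted edge and $f(s)=s$, we have $T_n=1$ whenever $G$ has an edge, although $\var s_x>0$ for every kernel with nonconstant degrees. The error can also go the other way. For the rooted edge and $\kappa(x,x')=a(x)a(x')$, we get $\psi=f(a(x))-a(x)\E[af'(a)]$. If $a$ takes two values, the values and slopes of $f$ there can be chosen freely. Hence $\var\psi/\var f(a)$ can be any nonnegative number, and standard errors that treat the $(s_i,y_i)$ as independent are not valid in general.
\end{Remark}

\begin{Remark}[Lipschitz continuity is not enough]
Let $\kappa=9/5$ on $[0,\frac13]^2\cup(\frac13,1]^2$ and $\kappa=0$ elsewhere, and let $\rho=\frac59(1-n^{-3})$. With high probability $G$ consists of two cliques. Take the rooted edge, $y=\II\{x\le\frac13\}$ and $f(s,y)=y|s-\frac35|$. If $\pi$ is the fraction of vertices in the first clique, then
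\[
T_n=\pi\left|\frac{\pi}{\pi^2+(1-\pi)^2}-\frac35\right|+O_p(1/n).
\]
The expression inside the bars has a simple zero at $\pi=1/3$. So $\sqrt n\,T_n$ converges in law to a positive multiple of $|N|$, and the differentiability in \textup{(D)} cannot be dropped.
\end{Remark}

\section{Methodology: bias correction and confidence intervals}\label{s:me}
The natural target of inference is $\theta=\E f(s_{x_1},y_1)$. Already for the rooted edge and $f(s)=s^2$, the bias of $T_n$ has order $1/(n\rho)$. This exceeds $n^{-1/2}$ when $n\rho\ll\sqrt n$.

\subsection{Bias correction}
For $\alpha\in\mathbb N^k$, let $F^\alpha$ consist of $\alpha_t$ copies of each $F_t$, glued at their roots. For $\alpha=0$ its density is $1$. We have $s_x(F^\alpha,\kappa)=s_x^\alpha$. We therefore expand $f(s_x,y)$ around $s_i$ and estimate each unknown monomial by the density of a glued graph:
\[
T_n^{(\beta)}=\frac1n\sum_{i\in[n]}\sum_{|\alpha|<\beta}\frac{\partial^\alpha f(s_i,y_i)}{\alpha!}
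\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}s_i(F^{\alpha'},G)(-s_i)^{\alpha-\alpha'}.
\]
For $k=1$ and $\beta=3$ the summand is $f(s_i)+\frac12f''(s_i)\big(s_i(F^2,G)-s_i^2\big)$. For quadratic $f$ this is essentially the correction of~\cite{LCL}. Taylor corrections for independent data are classical; see~\cite{JH}.

For an integer $\beta\ge1$, say that $f$ satisfies (C$_\beta$) if $f(\cdot,y)$ is $C^\beta$ and $|\partial^\alpha f(s,y)|\le A(y)(1+|s|)^d$ for $|\alpha|\le\beta$, with $\E A^2<\infty$.

\begin{Theorem}[Centering at the parameter]\label{t:3}
Assume \textup{(C$_\beta$)} and $\Phi\ge c$. Then
\[
\E\big(T_n^{(\beta)}-\theta\big)^2\le C\big(\Psi^{-1}+\Phi^{-\beta}\big),
\]
where $C$ depends only on the graphs $F_t$ and on $\beta,d,M,c,\E A^2$. If $\Phi^\beta/\Psi\to\infty$ and $\liminf\Psi V_n>0$, then
\[
\big(T_n^{(\beta)}-\theta\big)/\sqrt{V_n}\xrightarrow{\ \mathcal L\ }\mathrm{Normal}(0,1).
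\]
If $f$ is a polynomial in $s$ of degree less than $\beta$, the condition $\Phi^\beta/\Psi\to\infty$ can be replaced by $\Phi\to\infty$.
\end{Theorem}

For logistic scores, for instance, some $\beta$ works as soon as $\Phi\ge n^\varepsilon$ for a fixed $\varepsilon>0$. Smoothness and density cannot be traded much more favorably than this.

\begin{Theorem}[Lower bound]\label{t:4}
Let $k=1$, $\beta\ge1$ and $\log n\le n\rho\le n/2$. For each large $n$ there are two kernels $\kappa_\pm\le3/2$, and a map $f(s)$ whose derivatives of orders $0,\dots,\beta$ are bounded by $1$, such that every estimator $\hat\theta(G)$ satisfies
\[
\max_{\kappa\in\{\kappa_+,\kappa_-\}}\E(\hat\theta-\theta)^2\ge c\,(n\rho\log n)^{-\beta}.
\]
\end{Theorem}

For trees, Theorem~\ref{t:3} gives the risk $O(n^{-1}+(n\rho)^{-\beta})$. Uniform estimation at rate $\sqrt n$ is thus possible when $n\rho\ge n^{1/\beta}$. It is impossible when $\log n\le n\rho=o(n^{1/\beta}/\log n)$.

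\subsection{Confidence intervals}
One estimator of $V_n$ works throughout the range of Theorem~\ref{t:2}(b). For $t\in[k]$ put $\hat c_t(i)=\partial_tf(s_i,y_i)$, and put
\[
\hat c_\circ(i)=f(s_i,y_i)-s_i\cdot\nabla f(s_i,y_i),\qquad
\hat c_0(i)=-\frac1n\sum_{j\in[n]}\sum_{t\in[k]}e(F_t)s_j(F_t,G)\hat c_t(j).
\]
For $t\in\{\circ,0,1,\dots,k\}$, give each placement $\phi$ of $F_t$ the coefficient $\hat c_\phi=\hat c_t(\phi(v))/((n)_{|F_t|}\hat\rho^{\,e(F_t)})$. Placements with different $t$ are regarded as distinct. Set
\[
\hat V_n=\sum_{V(\phi)\cap V(\phi')\ne\emptyset}\hat c_\phi\hat c_{\phi'}I_\phi I_{\phi'}
-\frac1n\Big(\sum_\phi|V(\phi)|\,\hat c_\phi I_\phi\Big)^2.
\]

\begin{Proposition}\label{p:V}
Under \textup{(C$_1$)} and $n\rho^m\to\infty$, $\hat V_n=V_n+o_p(1/\Psi)$.
\end{Proposition}

Whenever the limit in Theorem~\ref{t:3} holds, Normal confidence intervals centered at $T_n^{(\beta)}$ with standard error $\hat V_n^{1/2}$ are therefore asymptotically exact for $\theta$. They require no estimate of $\kappa$ and no knowledge of which term dominates $V_n$.

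\section{Discussion}\label{s:di}
Dependence between rooted densities changes the variance of their averages, and sparsity creates bias. In the $\sqrt n$ regime, neither slows the Normal approximation of a smooth average around its mean.

Several questions remain. We have not identified the variance when $n\rho^m=\Theta(1)$, nor proved that the rate $\Psi^{-1/2}$ is optimal when $\Psi=o(n)$. Theorems~\ref{t:3} and~\ref{t:4} leave a logarithmic gap for trees, and a larger gap when $\Phi=o(n\rho)$. Discontinuous maps and unbounded kernels, which~\cite{LL} treats for the degree, are not covered here.

\appendix
\section{Proofs of Theorem~\ref{t:1} and Theorem~\ref{t:2}(a)}\label{a:A}
We bound the first and second differences of $T_n$ by weighted subgraph counts in a single Erd\H os--R\'enyi graph, and then apply Stein's method. Throughout the appendices $\Phi\ge c$, so that $n\rho\ge c$, except in the proof of Theorem~\ref{t:4}. The exponent $d$ may increase from line to line.

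\subsection{Normalization}
Put $w_F=1/((n-1)_{|F|-1}\rho^{e(F)})$ and
\[
u_i(F)=w_F\sum_{\phi(v)=i}I_\phi,\qquad r=\frac{\hat\rho}\rho=\frac1n\sum_ju_j(F_0).
\]
Then $s_i(F,G)=r^{-e(F)}u_i(F)$ and $\E[u_i(F)\mid z_i]=s_{x_i}(F,\kappa)$. Write $u_i=(u_i(F_t))_{t\in[k]}$, $\bu_i=(u_i,r)$ and $\bs_x=(s_x,1)$.

\begin{Lemma}\label{l:r}
Uniformly in $z_1$, we have $\E[r\mid z_1]=1+O(1/n)$ and $\P(|r-1|>t\mid z_1)\le Ce^{-cn\min(t,t^2)}$. Hence $\E[|r-1|^\ell\mid z_1]=O(n^{-\ell/2})$ for each $\ell$.
\end{Lemma}
\begin{proof}
The mean of $r$ given all the $z_i$ is the average of $\kappa(x_i,x_j)$ over pairs. One $x_j$ changes it by at most $2M/n$. This gives the first claim, and McDiarmid's inequality gives the tail bound for this conditional mean. Given all the $z_i$, apply Bernstein's inequality to $e(G)$ and use $n^2\rho\ge cn$.
\end{proof}

Fix a smooth, eventually constant $\chi:[0,\infty)\to[\frac14,4]$ with $\chi(r)=r$ on $[\frac12,2]$. Define
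\begin{equation}\label{e:g}
g\big((u,r),z\big)=f\big((\chi(r)^{-e(F_t)}u_t)_{t\in[k]},y\big),\qquad W(g)=\frac1n\sum_ig(\bu_i,z_i).
\end{equation}
We use $\mathcal L_q$, (D), (S) and $W(\cdot)$ for general maps of $(\bu,z)$, with $\bs_x$ in place of $s_x$. The map in \eqref{e:g} inherits each condition from $f$.

We have $T_n=W(g)$ when $r\in[\frac12,2]$, and both are always bounded by $n^C\sum_iA(y_i)$. Applying Lemma~\ref{l:r} conditionally on each $z_i$ gives
\begin{equation}\label{e:TW}
\P(T_n\ne W(g))+\|T_n-W(g)\|_2\le Ce^{-cn}.
\end{equation}

\subsection{Counting overlapping placements}
Let $\mathcal P_i$ be the following family, with weights $w_\phi$:
\begin{itemize}
\item the placements of each $F_t$, $t\in[k]$, rooted at $i$, with weight $w_{F_t}$;
\item all placements of $F_0$, wherever rooted, with weight $w_{F_0}/n$;
\item the single vertex $i$, with weight $1$.
\end{itemize}
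Thus $1+|\bu_i|=\sum_{\phi\in\mathcal P_i}w_\phi I_\phi$. For a subgraph $B$ of the complete graph $K_n$, put
\[
\cost_B(\phi)=w_\phi\,\rho^{|E(\phi)\setminus E(B)|}.
\]
For any list $\phi_1,\phi_2,\dots$ of placements,
\begin{equation}\label{e:chain}
\rho^{e(\bigcup_j\phi_j)}\prod_jw_{\phi_j}=\prod_j\cost_{\phi_1\cup\dots\cup\phi_{j-1}}(\phi_j).
\end{equation}
We sum such products from the last placement to the first, as is done for global counts in~\cite{BKR}.

\begin{Lemma}\label{l:c}
Uniformly over $B$ with a bounded number of vertices:
\begin{itemize}
\item[\textup{(i)}] the total cost of $\mathcal P_i$ is $O(1)$;
\item[\textup{(ii)}] the total cost of the $\phi\in\mathcal P_i$ that meet $B$ in a vertex other than $i$ is $O(1/\Phi)$;
\item[\textup{(iii)}] the total cost of the $\phi\in\mathcal P_i$ that meet $B$, averaged over $i\in[n]$, is $O(1/\Psi)$.
\end{itemize}
\end{Lemma}
\begin{proof}
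Consider placements of $F=F_t$, $t\in[k]$. Let $H\subset F$ be induced by $\phi^{-1}(V(B)\cup\{i\})$ in (i) and (ii), and by $\phi^{-1}(V(B))$ in (iii). At most $e(H)$ edges of $\phi$ lie in $B$, so its cost is $O(n^{1-|F|}\rho^{-e(H)})$. Each $H$ arises from $O(n^{|F|-|H|})$ placements, where in (iii) all roots are counted together. Their total cost is therefore $O(n^{1-|H|}\rho^{-e(H)})$.

In (i) and (ii), $H$ contains $v$. The total is $O(1)$ for $H=\{v\}$, a case that (ii) excludes, and $O(1/\Phi)$ otherwise. In (iii), dividing by $n$ gives $O(1/\Psi)$.

The placements of $F_0$ disjoint from $B$ cost at most $1$ in total. Those meeting $B$ cost $O(1/n+1/(n^2\rho))=O(1/n)$. The single vertex contributes $1$, $0$ and $O(1/n)$ in the three cases. Since $\Phi,\Psi\le n$, the lemma follows.
\end{proof}

\begin{Lemma}\label{l:m}
Let $\Gamma_\alpha=\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}u_1(F^{\alpha'})(-s_{x_1})^{\alpha-\alpha'}$. For even $\ell$,
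\[
\E[\Gamma_\alpha^\ell\mid z_1]\le C\Phi^{-\ell|\alpha|/2}.
\]
In particular, $\E[|u_1-s_{x_1}|^\ell\mid z_1]\le C\Phi^{-\ell/2}$.
\end{Lemma}
\begin{proof}
A placement of $F^\alpha$ at $1$ is a tuple of placements $\phi_j$ of graphs $F_{t_j}$ that share only their root. The variable $\Gamma_\alpha$ is the average over these tuples of
\[
\prod_j\big(\rho^{-e(F_{t_j})}I_{\phi_j}-s_{x_1}(F_{t_j},\kappa)\big).
\]
Expand the $\ell$-th power, and link two of the $\ell|\alpha|$ placements when they share a vertex other than $1$. Given $z_1$, an unlinked placement gives a centered factor independent of the others, so that term vanishes. In every other term there are at most $\ell|\alpha|/2$ components. The placements can then be ordered so that at least half are linked to an earlier one.

The conditional expectation of the product is $O(\rho^{e(\cup\phi_j)-\sum e(\phi_j)})$. Indeed, each subfamily obeys the corresponding bound, and the exponent cannot increase when a placement is added. Now use \eqref{e:chain}, with Lemma~\ref{l:c}(ii) for half of the placements and (i) for the rest.
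\end{proof}

\subsection{Differences}
Let $\xi=(\xi_a)$ be the array of all $z_i$ and $U_{ij}$, so that $a$ ranges over the vertices and edges of $K_n$. Take four independent copies of this array, the first being $\xi$. A \emph{hybrid} takes each coordinate from a prescribed copy.

Let $G^*$ contain $ij$ when $U_{ij}\le M\rho$ in some copy. Then $G^*$ contains the graph of every hybrid. Its edges are independent, have probability at most $4M\rho$, and are independent of all vertex variables. Let $A_i$ be the maximum of the envelope at vertex $i$ over the four copies, and put
\[
Y_i=\sum_{\phi\in\mathcal P_i}w_\phi\II\{\phi\subset G^*\}.
\]
Let $Y_i(a)$ be this sum restricted to the $\phi$ containing $a$, and $Y_i(a,b)$ the sum restricted to those containing both $a$ and $b$. Write $g_i=g(\bu_i,z_i)$.

\begin{Lemma}\label{l:d}
Let $\zeta$ be a hybrid. For $a\ne b$, let $\zeta^a,\zeta^b,\zeta^{ab}$ be hybrids obtained by making a given change at $a$, a given change at $b$, or both. If $g\in\mathcal L_2$, then
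\[
|g_i(\zeta)-g_i(\zeta^a)|\le CA_iY_i^d\,Y_i(a).
\]
Under \textup{(S)},
\[
|g_i(\zeta)-g_i(\zeta^a)-g_i(\zeta^b)+g_i(\zeta^{ab})|\le CA_iY_i^d\big(Y_i(a)Y_i(b)+Y_i(a,b)\big).
\]
\end{Lemma}
\begin{proof}
In every hybrid $1+|\bu_i|\le Y_i$, and $I_\phi$ depends only on the coordinates contained in $\phi$. So the first difference of $\bu_i$ is at most $Y_i(a)$ in norm, and its mixed difference is at most $Y_i(a,b)$.

If $a\neq i$, then $z_i$ is unchanged and the first bound follows. If also $b\ne i$, write
\[
g_i(\zeta)-g_i(\zeta^a)=\int_0^1\nabla g\big(t\bu_i(\zeta)+(1-t)\bu_i(\zeta^a),z_i\big)\,dt\cdot\big(\bu_i(\zeta)-\bu_i(\zeta^a)\big).
\]
The change at $b$ moves the integral by at most $CA_iY_i^dY_i(b)$, and the last factor by at most $Y_i(a,b)$. This gives the second bound.

If $a=i$, then $Y_i(a)\ge1$. The first bound then follows from $|g_i|\le CA_iY_i^d$, and the second from the first applied twice at $b$. The case $b=i$ is symmetric.
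\end{proof}

\subsection{Normal approximation}
The next lemma is not new. It combines the covariance identity of Chatterjee~\cite{Ch} with the monotonicity argument of Shao and Zhang~\cite{SZ1,SZ2}; see also~\cite{LP}. We include the proof of the form we need.

\begin{Lemma}\label{l:s}
Let $W=W(\xi)$ have a finite fourth moment and variance $\sigma^2>0$. Order the coordinates, and let $\xi'$ be an independent copy of $\xi$. Put
\[
D_a=W(\xi)-W(\xi_{<a},\xi'_a,\xi_{>a}),\qquad
D'_a=W(\xi_{\le a},\xi'_{>a})-W(\xi_{<a},\xi'_{\ge a}),
\]
and $S_1=\sum_aD_aD'_a$, $S_2=\sum_aD_a|D'_a|$. Then
\[
d_K\big((W-\E W)/\sigma\big)\le\sigma^{-2}\big(\tfrac12\sqrt{\var S_1}+2\sqrt{\var S_2}\big).
\]
\end{Lemma}
\begin{proof}
Assume $\E W=0$ and $\sigma=1$. Swapping $\xi_a$ and $\xi'_a$ exchanges $W$ with $W-D_a$, and changes the signs of $D_a$ and $D'_a$. Hence $\E S_2=0$. Since $\sum_aD'_a=W(\xi)-W(\xi')$, for Lipschitz $h$ we also get
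\[
\E Wh(W)=\tfrac12\sum_a\E D'_a\big(h(W)-h(W-D_a)\big).
\]
In particular, $\E S_1=2$.

Let $h$ be the bounded solution of $h'(w)=wh(w)+\II\{w\le t\}-\P(N\le t)$. By \cite[Lemma~2.3]{CGS}, $|h'|\le1$, and $wh(w)$ is increasing and bounded by $1$ in absolute value. So $\bar h(w)=wh(w)-\II\{w\le t\}$ is increasing, $|\bar h|\le2$, and the increments of $h'$ are dominated by those of $\bar h$. Therefore
\[
|h(W)-h(W-D_a)-D_ah'(W)|\le D_a\big(\bar h(W)-\bar h(W-D_a)\big).
\]
Multiplying by $|D'_a|/2$, summing, and swapping once more gives
\[
|\E h'(W)-\E Wh(W)|\le\E|1-S_1/2|+\E[\bar h(W)S_2].
\]
The left side equals $|\P(W\le t)-\P(N\le t)|$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{Proposition}\label{p:W}
If $g\in\mathcal L_2$ has envelope $A$, then $\var W(g)\le C\E A^2/\Psi$. Under \textup{(S)}, the bound \eqref{e:BE} holds with $W(g)$ in place of $T_n$. Conditionally on $z_1$, both statements hold for $g(\bu_1,z_1)$ with $\Phi$ in place of $\Psi$.
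\end{Proposition}
\begin{proof}
Put
\begin{align*}
Z(a)&=\frac1n\sum_iA_iY_i^dY_i(a),\\
Z(a,b)&=\frac1n\sum_iA_iY_i^d\big(Y_i(a)Y_i(b)+Y_i(a,b)\big).
\end{align*}
We claim that
\begin{align}
\sum_a\E Z(a)^2&\le C\E A^2/\Psi,\label{e:two}\\
\sum_{a,b,a'}\E Z(a)Z(a,b)Z(b,a')Z(a')&\le C\E A^4/\Psi^3.\label{e:four}
\end{align}
Expand the left side of \eqref{e:four}. A term consists of vertices $i_1,\dots,i_4$ and four groups of boundedly many placements, the $j$-th taken from $\mathcal P_{i_j}$. By the independence of $G^*$ from the $A_i$ and H\"older's inequality, its expectation is at most $Cn^{-4}\E A^4$ times the product \eqref{e:chain}.

Consecutive groups share $a$, $b$ and $a'$, respectively. Given the placements there are thus $O(1)$ choices of $(a,b,a')$, and each of the last three groups has a member that meets the preceding group. List the groups in order, with that member first in its group. Summing over this member and averaging over its $i_j$ gives $O(1/\Psi)$, by Lemma~\ref{l:c}(iii). Every other placement gives $O(1)$, by (i). This proves \eqref{e:four}. The same argument with two groups proves \eqref{e:two}.

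Lemma~\ref{l:d} gives $|D_a|,|D'_a|\le CZ(a)$. The variance bound follows from \eqref{e:two} and the Efron--Stein inequality.

Next apply Efron--Stein to $S_1$ and $S_2$, as functions of the independent pairs $(\xi_b,\xi'_b)$. Resampling pair $b$ from the two remaining copies changes $D_a$ and $D'_a$ by at most $CZ(a,b)$. For $a\ne b$ this is Lemma~\ref{l:d}, and for $a=b$ it follows from $Z(a)\le Z(a,a)$. So $S_1$ and $S_2$ change by at most $C\sum_aZ(a)Z(a,b)$. By \eqref{e:four} their variances are $O(\Psi^{-3})$, and Lemma~\ref{l:s} applies.

For the conditional statement, take every $i_j=1$, omit the averages, and freeze the coordinate $z_1$. Every other coordinate involves a vertex other than $1$. Hence Lemma~\ref{l:c}(ii) can be used in place of (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}(a)]
Combine Proposition~\ref{p:W} with \eqref{e:TW}. In \eqref{e:BE} we may assume $\var T_n\ge n^{-3/2}$, since otherwise the bound is trivial. The exponentially small errors are then absorbed.
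\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
All expectations are conditional on $x_1=x$. As above, we may replace $\eta\cdot s_1$ by $W=\sum_t\eta_t\chi(r)^{-e(F_t)}u_1(F_t)$. Proposition~\ref{p:W} gives $\sigma^2=\var W\le C/\Phi$, and the stated bound with centering $\E W$.

Write $u_1=s_x+(u_1-s_x)$ and expand $\chi(r)^{-e(F_t)}$ at $r=1$. Lemmas~\ref{l:r} and~\ref{l:m} give
\[
\|W-\eta\cdot u_1\|_2=O(n^{-1/2}),\qquad \E W-\eta\cdot s_x=O\big(n^{-1}+(n\Phi)^{-1/2}\big)=O(1/\Phi).
\]
Recentering therefore costs $O(1/(\Phi\sigma))=O(\Phi^{-3/2}\sigma^{-2})$.

For the last claim, note that $1/n\le\rho/\Phi=o(1/\Phi)$. So it suffices to show $\var u_1(F)\ge c/\Phi$ for $F=F_1$. This variance is the sum of $w_F^2(\E I_\phi I_{\phi'}-\E I_\phi\E I_{\phi'})$ over pairs sharing a vertex other than $1$. The subtracted terms total $O(1/n)$. Let $H$ be an induced subgraph attaining $\Phi$. Among the positive terms, keep the pairs that agree on $V(H)$ and are otherwise disjoint. They contribute
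\[
\frac{1+o(1)}\Phi\,\E\big[\kappa_H\E[\kappa_{F\setminus H}\mid x_H]^2\big]\ge\frac{1+o(1)}\Phi\,M^{-e(H)}s_x^2,
\]
by $\kappa_H\ge M^{-e(H)}\kappa_H^2$ and Jensen's inequality.
\end{proof}

\section{Proof of Theorem~\ref{t:2}(b) and (c)}\label{a:B}
Here $\Phi\to\infty$. The average of the Taylor remainders can be much larger than $\Psi^{-1/2}$, so we bound its variance instead of its size. The key fact is that $\bu_i$ stays near $\bs_{x_i}$ even after a few edges are planted. Fix $\delta\in(0,1)$, and let $\mathcal E_i(\zeta)$ be the event that $|\bu_i-\bs_{x_i}|>\delta$ in the hybrid $\zeta$.

\begin{Lemma}\label{l:p}
Suppose $\E A^2<\infty$. Uniformly in $i,j,\zeta$ and in $B$ with a bounded number of vertices,
\[
\E\big[A_iA_j(Y_iY_j)^d\,\II_{\mathcal E_i(\zeta)}\ \big|\ B\subset G^*\big]\to0.
\]
\end{Lemma}
\begin{proof}
Without conditioning, $\bu_i-\bs_{x_i}\to_p0$ by Lemmas~\ref{l:r} and~\ref{l:m}. The conditional law is obtained by redrawing only the uniforms attached to the edges of $B$. This moves $\bu_i$ by at most the total weight of those $\phi\in\mathcal P_i$ that share an edge with $B$ and have their other edges in $G^*$. By Lemma~\ref{l:c}(ii), that weight has mean $O(1/\Phi)$. So the conditional probability of $\mathcal E_i(\zeta)$ tends to zero uniformly.

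Under the conditional law, $Y_iY_j$ has bounded moments of all orders by Lemma~\ref{l:c}(i). It is independent of $A_iA_j\le A_i^2+A_j^2$, whose law is unchanged. The products $A_iA_j(Y_iY_j)^d$ are therefore uniformly integrable, and the claim follows.
\end{proof}

\paragraph{Linearization.} With $g$ as in \eqref{e:g}, put
\[
R(\bu,z)=g(\bu,z)-g(\bs_x,z)-\nabla g(\bs_x,z)\cdot(\bu-\bs_x).
\]
Since $s_x$ is bounded, $R\in\mathcal L_2$ with envelope $CA$. Let $\omega_\delta(z)$ be the Lipschitz constant of $R(\cdot,z)$ on the ball of radius $\delta$ about $\bs_x$. By (D) and dominated convergence, $\E\omega_\delta^2\to0$ as $\delta\to0$. Let $\omega_i$ be the maximum of $\omega_\delta(z_i)$ over the four copies. If $\xi^a$ is $\xi$ resampled at $a$, then
\[
|R_i(\xi)-R_i(\xi^a)|\le2\omega_iY_i(a)+CA_iY_i^dY_i(a)\big(\II_{\mathcal E_i(\xi)}+\II_{\mathcal E_i(\xi^a)}\big).
\]
On either event this is Lemma~\ref{l:d}. Off both events it follows from the definition of $\omega_\delta$, using $R(\bs_x,z)=0$ and $Y_i(i)\ge1$ when $a=i$.

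Insert this bound in the Efron--Stein inequality. The first term contributes at most $C\E\omega_\delta^2/\Psi$, as in \eqref{e:two}. For the second, expand $Y_i(a)Y_j(a)$ as a sum over pairs $\phi,\phi'$, and condition on $B=\phi\cup\phi'\subset G^*$. The weights $n^{-2}w_\phi w_{\phi'}\P(B\subset G^*)$ total $O(1/\Psi)$, again as in \eqref{e:two}. By Lemma~\ref{l:p}, each is multiplied by a factor that is uniformly $o(1)$. Letting $n\to\infty$ and then $\delta\to0$ gives
\begin{equation}\label{e:R}
\var W(R)=o(1/\Psi).
\end{equation}

\paragraph{The linear part.} Put $c_t(z)=\partial_tf(s_x,y)$ for $t\in[k]$. Put also $c_\circ(z)=f(s_x,y)-s_x\cdot\nabla f(s_x,y)$ and $c_0(z)=-\bar\lambda$. Since $\partial_rg(\bs_x,z)=-\lambda(z)$,
\[
W(g-R)=\frac1n\sum_i\Big(c_\circ(z_i)+\sum_{t\in[k]}c_t(z_i)u_i(F_t)\Big)-(r-1)\frac1n\sum_i\lambda(z_i).
\]
Replacing the last average by $\bar\lambda$ costs $o(n^{-1/2})$ in $L^2$. Indeed, $n(n^{-1}\sum_i\lambda(z_i)-\bar\lambda)^2$ is uniformly integrable and $r\to_p1$. Moreover $|r-1|\le Y_1$, which has bounded moments and is independent of the $z_i$. With \eqref{e:TW} and \eqref{e:R}, we get $\var(T_n-L)=o(1/\Psi)$, where
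\[
L=\sum_\phi c_\phi I_\phi,\qquad c_\phi=\frac{c_t(z_{\phi(v)})}{(n)_{|F_t|}\rho^{e(F_t)}},
\]
and $\phi$ ranges over the placements of $F_t$, $t\in\{\circ,0,\dots,k\}$.

\paragraph{The variance.} Terms of $L$ with disjoint placements are independent. Group the other pairs $\phi,\phi'$ by their types $t,t'$ and by the partial bijection recording which vertices coincide. Let $H$ be the graph of common vertices and common edges. Such a class has $(n)_{|F_t|+|F_{t'}|-|H|}$ pairs, so it contributes to $\var L$ the amount
\begin{equation}\label{e:class}
(1+O(1/n))\,n^{-|H|}\big(\rho^{-e(H)}J-\mu_t\mu_{t'}\big).
\end{equation}
Here $J=\E[c_t(z_{\phi(v)})c_{t'}(z_{\phi'(v)})\kappa_{\phi\cup\phi'}]$ and $\mu_t=\E[c_t(z_v)\kappa_{F_t}]$.

The definitions give
\[
\psi(z)=\sum_{t\in\{\circ,0,\dots,k\}}\ \sum_{p\in V(F_t)}\E[c_t(z_v)\kappa_{F_t}\mid z_p=z].
\]
So the classes with $|H|=1$ sum to $\var\psi/n+O(n^{-2})$, and $\E\psi=\sum_t|F_t|\mu_t$.

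Now let $|H|\ge2$. The terms with $\mu_t\mu_{t'}$ are $O(n^{-2})$. The term with $J$ is $O(1/(n\Phi))$ if $H$ contains either root, and $O(\Psi^{-2})$ if $H$ is disconnected. All of these are $o(1/\Psi)$.

There remain the connected $H$ that avoid both roots. Expanding $\E[\kappa_H\psi_H^2]$ gives a sum over pairs of embeddings of $H$. Each class whose common graph is isomorphic to $H$ appears $\aut(H)$ times in this sum, with value $J$. Any other pair of embeddings has an additional common edge. If such a pair exists, then
\[
n^{-|H|}\rho^{-e(H)}\le\min\big(\rho/\Psi,\ n^{-2}\rho^{-e(H)}\big)=o(1/\Psi),
\]
using the first bound when $\rho\le1/\log n$ and the second otherwise. Hence $\var L=V_n+o(1/\Psi)$. Since $V_n=O(1/\Psi)$, the same expansion holds for $\var T_n$.

\paragraph{Normality.} Suppose $\liminf\Psi V_n>0$. The map $g-R$ is affine in $\bu$, so $(g-R)\II\{A\le K\}$ satisfies (S) for each constant $K$. By Proposition~\ref{p:W}, the average of $(g-R)\II\{A>K\}$ has variance at most $C\E[A^2\II\{A>K\}]/\Psi$. For large $K$ the truncated average thus has variance at least $c/\Psi$. It is asymptotically Normal by the same proposition, because $\Psi\ge\Phi\to\infty$. Letting $K\to\infty$ and using \eqref{e:TW} and \eqref{e:R} proves the limit in (b). The rate follows from (a).

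If $n\rho^\gamma\to\infty$, then $n^{|H|-1}\rho^{e(H)}\to\infty$ for every subgraph $H$ with $|H|>1$. So $\Psi=n$ eventually and $nV_n\to\var\psi$. This gives (c), by Chebyshev's inequality in the case $\var\psi=0$.\qed

\section{Material for Section~\ref{s:me}}\label{a:C}
\subsection{Proof of Theorem~\ref{t:3}}
\paragraph{Fluctuations.} Consider the enlarged family $\{F^\alpha:1\le|\alpha|\le\beta\}$. For a subgraph $H$ of $F^\alpha$ containing the root, $n^{|H|-1}\rho^{e(H)}$ is a product over the glued branches, each factor being $1$ or at least $\Phi$. For $H$ avoiding the root, $n^{|H|}\rho^{e(H)}$ is a product of factors that are at least $\Psi$. As $\Psi\ge\Phi\ge c$, the enlarged family has scales $\Theta(\Phi)$ and $\Theta(\Psi)$.

Write $S=(S_\alpha)$ for a vector of densities of this family, and $s$ for its coordinates with $|\alpha|=1$. For $\alpha\ne0$ we have $\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}s^{\alpha'}(-s)^{\alpha-\alpha'}=0$. Hence $T_n^{(\beta)}$ is the statistic $T_n$ for a map of the form
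\[
f^*(S,y)=f(s,y)+\sum_{2\le|\alpha|<\beta}b_\alpha(s,y)(S_\alpha-s^\alpha),
\]
and $f^*$ satisfies (C$_1$), hence (D).

The added terms do not change $V_n$. At $S=(s_x^\alpha)_\alpha$ each of them vanishes, and has gradient $b_\alpha\nabla(S_\alpha-s^\alpha)$. A connected $H$, or a single vertex, embedded in $F^\alpha-v$ lies in one branch. There are $\alpha_t$ branches of type $F_t$, and integrating out the other branches gives the total factor $\partial_ts^\alpha$ at $s=s_{x_v}$. The contributions of $S_\alpha$ and $s^\alpha$ to $\psi_H$ therefore cancel. Their contributions to $\lambda$ cancel because $e(F^\alpha)=\sum_t\alpha_te(F_t)$.

By Theorem~\ref{t:2}, it remains to bound the bias. Let $g^*$ be associated with $f^*$ as in \eqref{e:g}, and put $u^*=(u_1(F^\alpha))_\alpha$. Up to an exponentially small error, $\E T_n^{(\beta)}=\E g^*((u^*,r),z_1)$.

\paragraph{The effect of $\hat\rho$.} The difference $g^*((u^*,r),z_1)-g^*((u^*,1),z_1)$ is bounded by $CA_1Y_1^d|r-1|$, with $Y_1$ taken for the enlarged family. So its mean is $O(n^{-1/2})$.

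If $\Phi\to\infty$, the mean is $o(n^{-1/2})$. Indeed, the difference equals $-\lambda(z_1)(r-1)$ up to an error bounded by
\[
\big(\omega_\delta(z_1)+CA_1Y_1^d\II_{\mathcal E_1(\xi)}\big)|r-1|.
\]
The main term has mean $O(1/n)$ by Lemma~\ref{l:r}. By Cauchy--Schwarz and Lemma~\ref{l:p} with $B$ empty, the error has mean at most $C(\|\omega_\delta\|_2+o(1))n^{-1/2}$. Now let $\delta\to0$.

\paragraph{The Taylor remainder.} Let $\Lambda$ be the linear map on polynomials with $\Lambda(s^\alpha)=u_1(F^\alpha)$. Let $P$ and $Q$ be the Taylor polynomials of degree $\beta-1$ of $f(\cdot,y_1)$, at $u_1$ and at $s_{x_1}$ respectively. Then
\[
g^*((u^*,1),z_1)=\Lambda(P),\qquad\E[\Lambda(Q)\mid z_1]=Q(s_{x_1})=f(s_{x_1},y_1).
\]
Expanding $P-Q$ at $s_{x_1}$ gives
\[
\Lambda(P-Q)=\sum_{|\alpha|<\beta}\frac{\partial^\alpha P(s_{x_1})-\partial^\alpha f(s_{x_1},y_1)}{\alpha!}\,\Gamma_\alpha.
\]
By Taylor's theorem for $\partial^\alpha f$, the numerator is at most $CA(y_1)(1+|u_1|)^d|u_1-s_{x_1}|^{\beta-|\alpha|}$ in absolute value. Lemma~\ref{l:m} and H\"older's inequality, conditionally on $z_1$, give $\E|\Lambda(P-Q)|\le C\Phi^{-\beta/2}$. For polynomials of degree less than $\beta$ we have $P=Q$, and this term is absent. Since $\Psi\le n$, all the claims follow.\qed

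\subsection{Proof of Theorem~\ref{t:4}}
We use moment matching, as in~\cite{LNS,CL}. Let $\ell=\lceil\log n\rceil$ and $\delta=(64n\rho\ell)^{-1/2}$, so that $\delta\ell\le1/2$. For independent uniform signs $\varepsilon_1,\dots,\varepsilon_\ell$, let $\nu_\pm$ be the law of $w=\delta\sum_i\varepsilon_i$ given $\prod_i\varepsilon_i=\pm1$. Their supports alternate along a grid of spacing $2\delta$. Their $j$-th moments differ by $\Delta_j=2\E[w^j\prod_i\varepsilon_i]$. Thus $\Delta_j=0$ for $j<\ell$, and in general
\[
\Delta_j^2\le4\E w^{2j}\le4(2\delta^2\ell)^jj!.
\]

Call $x\le1/2$ an \emph{anchor}. Give each $x>1/2$ a \emph{mark} $w(x)$, so that the marks have law $\nu_\pm$. Let $\kappa_\pm$ equal $1+w$ between an anchor and a point of mark $w$, and $1$ on all other pairs. Both laws are centered, so $\int\kappa_\pm=1$.

\paragraph{The two graph laws are close.} Condition on the set of anchors, and let $n'$ be its size. The rows of edges from marked vertices to anchors are then i.i.d. The other edges are independent of these rows and have the same law under both kernels. Let $L_w$ be the likelihood ratio of a row of mark $w$ against mark $0$. Then $\E_0L_wL_{w'}=(1+\rho ww'/(1-\rho))^{n'}$, so
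\[
\E_0\Big(\int L_w\,d(\nu_+-\nu_-)\Big)^2=\sum_j\binom{n'}j\Big(\frac\rho{1-\rho}\Big)^j\Delta_j^2
\le4\sum_{j\ge\ell}(4n\rho\ell\delta^2)^j\le5\cdot16^{-\ell}.
\]
The total variation distance between the two laws of $G$ is therefore at most $2n4^{-\ell}=o(1)$.

\paragraph{The two parameters are separated.} At an anchor, $s_x(F_1,\kappa_\pm)$ is a constant. At a point of mark $w$ it is a polynomial $q(w)$ with nonnegative coefficients in $1+w$. Both depend on $\nu_\pm$ only through moments of order less than $|F_1|\le\ell$, so they are the same for the two kernels.

The term in which all nonroot vertices are anchors shows that $q'\ge4^{-|F_1|}$ on $[-\frac12,\frac12]$. So $q$ maps the grid to points at least $c\delta$ apart. Let $f$ be a sum of disjoint smooth bumps, equal to $c'\delta^\beta$ on $q(\operatorname{supp}\nu_+)$ and to $0$ on $q(\operatorname{supp}\nu_-)$. For a small constant $c'$, its derivatives of orders up to $\beta$ are bounded by $1$. The two values of $\theta$ differ by $c'\delta^\beta/2$. Le Cam's two-point inequality gives a maximal risk of at least a constant times $\delta^{2\beta}$.\qed

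\subsection{Proof of Proposition~\ref{p:V}}
Let $\Xi$ be the sum of $c_\phi c_{\phi'}I_\phi I_{\phi'}$ over the pairs that share a vertex. By \eqref{e:class},
\[
\var L=\E\Xi-(\E\psi)^2/n+O(n^{-2}).
\]
If the $c_t$ are bounded, $\var\Xi$ is a sum over quadruples of placements that are connected through shared vertices. The argument for \eqref{e:four} bounds it by $O(\Psi^{-3})$. In general, truncating the $c_t$ at level $K$ changes $\Xi$ in $L^1$ by at most $\epsilon_K/\Psi$, with $\epsilon_K\to0$ as $K\to\infty$. This follows from Cauchy--Schwarz and the argument for \eqref{e:two}. Hence $\Xi=\E\Xi+o_p(1/\Psi)$.

It remains to replace $c_\phi$ by $\hat c_\phi$. We may work on the event $r\in[\frac12,2]$. For $t\ne0$, continuity of $f$ and $\nabla f$ gives
\[
|\hat c_t(i)|\le CA_iY_i^d,\qquad
|\hat c_t(i)-c_t(z_i)|\le\omega'_\delta(z_i)+CA_iY_i^d\,\II_{\mathcal E_i(\xi)},
\]
where $\|\omega'_\delta\|_2\to0$ as $\delta\to0$. Condition on $\phi\cup\phi'\subset G^*$ and apply Lemma~\ref{l:p}, as in the proof of \eqref{e:R}. This shows that replacing $c_t(z_i)$ by $\hat c_t(i)$, for all $t\neq0$, changes $\Xi$ by $o_p(1/\Psi)$.

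The same bounds with $B$ empty, Lemma~\ref{l:m} and the law of large numbers give $\hat c_0\to_pc_0$ and
\[
\sum_\phi|V(\phi)|\hat c_\phi I_\phi=\sum_t|F_t|\,\frac1n\sum_i\hat c_t(i)s_i(F_t,G)\to_p\sum_t|F_t|\mu_t=\E\psi.
\]
Finally, $\hat c_0$ and the factors $r^{-e(F_t)}\to_p1$ are common to all placements of a type, and they multiply sums that are $O_p(1/\Psi)$. So $\hat V_n=\var L+o_p(1/\Psi)=V_n+o_p(1/\Psi)$.\qed

\begin{thebibliography}{99}
\bibitem{BKR} A.~D. Barbour, M. Karo\'nski and A. Ruci\'nski. A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory Ser. B} 47, 1989.
\bibitem{BCL} P.~J. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39, 2011.
\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
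\bibitem{CCCB} Sayak Chatterjee, A. Chatterjee, A. Chakraborty and B.~B. Bhattacharya. Asymptotic normality of subgraph counts in sparse inhomogeneous random graphs. arXiv:2512.12937.
\bibitem{Ch} Sourav Chatterjee. A new method of normal approximation. \emph{Ann. Probab.} 36, 2008.
\bibitem{CGS} L.~H.~Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{DDS} J.-F. Delmas, J.-S. Dhersin and M. Sciauveau. Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon. arXiv:1807.09989.
\bibitem{JH} J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{LP} R. Lachi\`eze-Rey and G. Peccati. New Kolmogorov bounds for functionals of binomial point processes. arXiv:1505.04640.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
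\bibitem{LCL} W. Li, N. Chakraborty and R. Lunde. Assumption-lean inference for network-linked data. arXiv:2510.00287.
\bibitem{LL} R. Lunde and S.~N. Lahiri. Uniform central limit theorems for degree distributions of sparse graphon models. arXiv:2611.06892.
\bibitem{M} P-A. Maugis. Central limit theorems for local network statistics. arXiv:2006.15738. Journal version: \emph{Biometrika}, 2024, 743--754.
\bibitem{PS} N. Privault and G. Serafin. Normal approximation for sums of weighted $U$-statistics: application to Kolmogorov bounds in random subgraph counting. \emph{Bernoulli} 26, 2020.
\bibitem{SZ1} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47, 2019.
\bibitem{SZ2} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds for functionals of independent random variables. \emph{Stochastic Process. Appl.}, 2025.
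\bibitem{Z} Z.-S. Zhang. Berry--Esseen bounds for generalized $U$ statistics. arXiv:2104.03479.
\end{thebibliography}
\end{document}
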